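# A Short Proof of the Average Cost Optimality Inequalities of Feinberg and Lewis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process, average cost, optimality inequality, vanishing discount

**MSC Subject Classification:** 90C40

**Abstract**

Consider a Borel Markov decision process with non-negative inf-compact costs and weakly or setwise continuous transition probabilities. Suppose that some policy has finite average cost from some state and that the relative discounted values are locally bounded. Feinberg and Lewis proved that the average cost optimality inequality then holds for a stationary policy whose actions are limits of discounted cost optimal actions. This paper gives a short, self-contained proof of their whole theorem. The proof needs only pointwise boundedness, and it drops their assumption of a locally compact state space in the weak case. The policy is defined by an explicit lower limit, and one monotone passage to the limit treats both kinds of continuity. No measurable selection theorem and no Fatou lemma for varying measures is used. The weak case needs only textbook topology and integration. The setwise case also uses Novikov's projection theorem, once.

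## 1 Introduction

Average cost optimal policies for a Markov decision process (MDP) are commonly obtained by letting the discount factor tend to 1. On general spaces this raises two difficulties. The limit must pass through an integral in which both the integrand and the measure vary. Also, the optimal actions converge only along subsequences that depend on the state, while the limiting policy has to be measurable.

Schäl [12] resolved both difficulties for compact action sets, assuming weakly or setwise continuous transition probabilities and pointwise bounded relative values. Hernández-Lerma [7] allowed non-compact action sets in the setwise case. The main theorem of Feinberg and Lewis [6, Theorem 4.7] extends all of Schäl's conclusions to inf-compact costs under a local boundedness condition. Feinberg, Kasyanov, and Zadoianchuk [5] treated the weak case directly and showed that neither local boundedness nor local compactness is needed. The setwise case was revisited by Feinberg and Kasyanov [3]. Other sufficient conditions are given in [4, 14].

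The aim here is a simpler proof of the theorem of Feinberg and Lewis. It rests on three observations.

1. *The policy can be written down.* Label the actions by real numbers. Then take the lower limit of the labels of the discounted cost optimal actions, over those discount factors and nearby states at which the relative value nearly attains its own lower limit. Measurability can be read off the formula.
2. *Only monotone limits are needed.* Along the actions that define this policy, the relative values can be replaced by increasing minorants. The lemma that makes value iteration converge then gives the optimality inequality as well.
3. *There is only one case.* With the discrete metric on the state space and the original Borel sets, the setwise case follows the same argument as the weak case.

Section 2 defines the model. Section 3 states the theorem, reviews the existing proofs, and credits the ideas borrowed from earlier work. Section 4 gives the proof, Section 5 comments on the assumptions, and Section 6 concludes.

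## 2 Model Definition

The state space $\mathbb X$ and the action space $\mathbb A$ are Borel subsets of Polish spaces, and $A(x)\subseteq\mathbb A$ is the set of actions allowed in state $x$. The set $Gr(\mathbb A)=\{(x,a)\mid a\in A(x)\}$ is Borel and contains the graph of a Borel mapping $\phi:\mathbb X\to\mathbb A$. Every such mapping is called a *stationary policy*. The cost $c:Gr(\mathbb A)\to[0,\infty]$ is Borel, and $q(dy|x,a)$ is a Borel transition kernel from $Gr(\mathbb A)$ to $\mathbb X$.

A general policy $\pi$ may be randomized and history dependent. Together with an initial state $x$, it determines the law of the trajectory $(x_n,a_n)_{n\ge0}$, with expectation $\mathbb E_x^\pi$. For $\alpha\in[0,1)$ put

$$
v_\alpha^\pi(x)=\mathbb E_x^\pi\sum_{n=0}^\infty\alpha^nc(x_n,a_n),\qquad 
w^\pi(x)=\limsup_{N\to\infty}\frac1N\,\mathbb E_x^\pi\sum_{n=0}^{N-1}c(x_n,a_n),
$$

where $0\cdot\infty=0$. Let $v_\alpha(x)$ and $w(x)$ be the infima over all policies. A policy is *optimal* for a criterion if it attains the infimum at every $x$.

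For a Borel function $g:\mathbb X\to[0,\infty]$, define the Borel function

$$
Qg(x,a)=c(x,a)+\int g(y)\,q(dy|x,a),\qquad (x,a)\in Gr(\mathbb A).
$$

By the construction of the process,

$$
\mathbb E_x^\pi\, Qg(x_n,a_n)=\mathbb E_x^\pi\,[c(x_n,a_n)+g(x_{n+1})]. \tag{2.1}
$$

**Assumption (G):** $w(x)<\infty$ for at least one $x\in\mathbb X$.

Set

$$
m_\alpha=\inf_{x\in\mathbb X}v_\alpha(x),\qquad u_\alpha=v_\alpha-m_\alpha,\qquad w^*=\liminf_{\alpha\to1}(1-\alpha)m_\alpha .
$$

The following classical Abelian inequality shows that $m_\alpha$ and $\limsup_{\alpha\to1}(1-\alpha)m_\alpha$ are finite under **(G)**.

**Lemma 2.1** *If $w(x)<\infty$, then $v_\alpha(x)<\infty$ for all $\alpha$, and $\limsup_{\alpha\to1}(1-\alpha)v_\alpha(x)\le w(x)$.*

**Proof.** Let $w^\pi(x)<\lambda<\infty$. The sums $S_N=\mathbb E_x^\pi\sum_{n<N}c(x_n,a_n)$ are non-decreasing and eventually at most $\lambda N$. Hence $S_N\le\lambda N+M$ for all $N$ and some finite $M$, and

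$$
v_\alpha(x)\le v_\alpha^\pi(x)=(1-\alpha)\sum_{N\ge1}\alpha^{N-1}S_N\le\frac{\lambda}{1-\alpha}+M .
$$

Multiply by $1-\alpha$ and let $\alpha\to1$. The result follows because $\lambda$ can be arbitrarily close to $w(x)$. ■

**Assumption (B):** **(G)** holds, and $\limsup_{\alpha\to1}u_\alpha(x)<\infty$ for every $x\in\mathbb X$.

Since $v_\alpha$ is non-decreasing in $\alpha$, Assumption **(B)** makes $v_\alpha(x)$ finite for all $\alpha$ and $x$.

## 3 Known Results

A function $f$ is *inf-compact* if $\{f\le\lambda\}$ is compact for every real $\lambda$. The following assumptions come from [6].

**Assumptions (Wu):**

1. $c$ is inf-compact on $Gr(\mathbb A)$.
2. $\int f(y)\,q(dy|x,a)$ is continuous on $Gr(\mathbb A)$ for every bounded continuous $f$.

**Assumptions (Su):** For every $x\in\mathbb X$,

1. $c(x,\cdot)$ is inf-compact on $A(x)$.
2. $q(B|x,\cdot)$ is continuous on $A(x)$ for every Borel set $B\subseteq\mathbb X$.

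**Assumption (LB):** **(G)** holds, and for some $\alpha_0<1$ the function $\sup_{\alpha_0\le\alpha<1}u_\alpha$ is bounded on a neighborhood of each state.

Clearly **(LB)** implies **(B)**. In [6], **(Wu)** also requires $\mathbb X$ to be locally compact. That requirement is listed separately below because the new proof does not use it.

**Theorem 3.1** (Feinberg and Lewis [6, Theorem 4.7]) *Assume **(LB)**, and assume either **(Wu)** with $\mathbb X$ locally compact or **(Su)**. Then*

$$
w(x)=w^*=\lim_{\alpha\to1}(1-\alpha)m_\alpha=\lim_{\alpha\to1}(1-\alpha)v_\alpha(x),\qquad x\in\mathbb X. \tag{3.1}
$$

*A stationary discounted cost optimal policy $\phi_\alpha$ exists for each $\alpha$. Fix any choice of these policies and any sequence $\alpha(k)\to1$, and set*

$$
u(x)=\liminf_{k\to\infty,\ y\to x}u_{\alpha(k)}(y)\ \text{ under (Wu)},\qquad 
u(x)=\liminf_{k\to\infty}u_{\alpha(k)}(x)\ \text{ under (Su)}. \tag{3.2}
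$$

*Then there is a stationary policy $\phi$ for which the following statements hold.*

1. *The function $u$ is finite and non-negative. It is inf-compact, hence lower semi-continuous, under **(Wu)**, and Borel under **(Su)**.*
2. *For all $x\in\mathbb X$, $w^\phi(x)=w^*$ and*
$$
w^*+u(x)\ge c(x,\phi(x))+\int u(y)\,q(dy|x,\phi(x)). \tag{3.3}
$$
3. *For each $x$ there are indices $k_1<k_2<\cdots$ and states $y_n\to x$ such that $\phi(x)=\lim_n\phi_{\alpha(k_n)}(y_n)$. Under **(Su)**, $y_n=x$ for all $n$.*

The proof in [6] constructs a submodel with compact action sets and applies Schäl's theorem to it. The simplest earlier route I know for the weak case is that of [5]. It quotes the discounted optimality equations from [1], selects policies by the Arsenin–Kunugui theorem, and proves a Fatou lemma for weakly converging measures [5, Lemma 3.5]. The optimality inequality and the approximation of optimal actions are then separate theorems [5, Sections 5 and 6]. The setwise case requires another proof, also based on a selection theorem [3, 7, 12].

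None of these results is used below. Besides basic measure theory, the proof relies on three textbook facts.

- **(F1)** A lower semi-continuous function from a metric space to $[0,\infty]$ is the limit of a non-decreasing sequence of bounded continuous functions [1, Lemma 7.14].
- **(F2)** A separable metric space is a subspace of a compact metrizable space. A non-empty compact metrizable space is a continuous image of the Cantor set [10, Theorems 4.14 and 4.18].
- **(F3)** (Novikov) If $E\subseteq\mathbb X\times\mathbb A$ is Borel and all sections $\{a\mid(x,a)\in E\}$ are compact, then the projection of $E$ on $\mathbb X$ is Borel [13, Theorem 4.7.11].

Fact **(F3)** is used only under **(Su)**, to show that a one-step minimum is measurable.

Several ideas in the proof are borrowed. The function (3.2) is Schäl's [12]. Its approximation from below by tail infima, or by their lower semi-continuous envelopes, appears in [5, 7]. Lemma 4.1 is a sequential form of the classical interchange of a minimum and a monotone limit; see [11] and [8, Lemma 4.2.4]. Its use for value iteration is standard. The semi-continuity argument in Lemma 4.2 follows [5, Lemma 3.4], and the chain of inequalities that ends the proof follows [5, Theorem 3.1]. Choosing the least preimage in the Cantor set goes back at least to Federer and Morse [2]. Lower limits are a familiar way to obtain measurable limit points of random sequences; see, for example, [9].

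What I have not seen before is formula (4.4) for the policy, and the resulting single argument for Statements 2 and 3 under both continuity assumptions.

## 4 Proof of the Main Result

Throughout this section one of **(Wu)** and **(Su)** is fixed. Under **(Wu)**, let $\rho$ be the metric of $\mathbb X$. Under **(Su)**, let $\rho$ be the discrete metric, with $\rho(x,y)=1$ for $x\ne y$. *Topological terms for states now refer to $\rho$, while "Borel" keeps its original meaning.* The two formulas in (3.2) become

$$
u(x)=\sup_{n\ge1,\ \delta>0}\ \inf\{u_{\alpha(k)}(y)\mid k\ge n,\ \rho(y,x)<\delta\}. \tag{4.1}
$$

Call $g:\mathbb X\to[0,\infty]$ *regular* if it is Borel and lower semi-continuous. This means lower semi-continuous under **(Wu)** and Borel under **(Su)**. Non-decreasing limits of regular functions are regular.

**Lemma 4.1** *Let $g_n\uparrow g$ with each $g_n$ regular. Suppose that $y_n\to x$, $b_n\in A(y_n)$, and $\limsup_n Qg_n(y_n,b_n)\le\lambda<\infty$. Then a subsequence of $(b_n)$ converges to some $a\in A(x)$ with $Qg(x,a)\le\lambda$.*

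**Proof.** For large $n$ we have $c(y_n,b_n)\le\lambda+1$, and under **(Su)** also $y_n=x$. By inf-compactness, a subsequence of $(b_n)$ converges to some $a\in A(x)$.

Fix $j$. The function $g_j$ is a non-decreasing limit of bounded continuous functions under **(Wu)**, by **(F1)**, and of simple Borel functions under **(Su)**. In either case the integrals of these functions against $q$ are continuous on $Gr(\mathbb A)$. Since $c$ is lower semi-continuous, so is $Qg_j$. As $Qg_j\le Qg_n$ for $n\ge j$, it follows that $Qg_j(x,a)\le\lambda$. Let $j\to\infty$ and apply monotone convergence. ■

Taking $g_n=g$ and $y_n=x$ shows that $\{a\in A(x)\mid Qg(x,a)\le\lambda\}$ is compact whenever $g$ is regular and $\lambda$ is finite.

**Lemma 4.2** *If $g$ is regular and $F\subseteq\mathbb A$ is closed, then*

$$
T_Fg(x):=\inf\{Qg(x,a)\mid a\in A(x)\cap F\},\qquad\text{where }\inf\emptyset=\infty,
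$$

*is regular, and the infimum is attained whenever it is finite.*

**Proof.** Fix a real $\lambda$ and let $E=\{(x,a)\in Gr(\mathbb A)\mid a\in F,\ Qg(x,a)\le\lambda\}$. Suppose that $y_n\to x$ and $T_Fg(y_n)\le\lambda$. Choose $b_n\in A(y_n)\cap F$ with $Qg(y_n,b_n)\le\lambda+1/n$. Lemma 4.1 gives an action $a$ with $(x,a)\in E$.

Therefore $\{T_Fg\le\lambda\}$ is closed and equals the projection of $E$. Taking $\lambda=T_Fg(x)$ shows that a finite infimum is attained. Under **(Wu)** a closed set is Borel. Under **(Su)** the projection is Borel by **(F3)**, since $E$ is Borel with compact sections. ■

Next we label the actions. By **(F2)**, there are a compact metrizable space $\overline{\mathbb A}$ containing $\mathbb A$ as a subspace, a compact set $C\subseteq[0,1]$, and a continuous surjection $p:C\to\overline{\mathbb A}$. The *label* of $a\in\mathbb A$ is

$$
\ell(a)=\min p^{-1}(a),\qquad\text{so that}\quad p(\ell(a))=a.
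$$

The sets $F_t:=\{\ell\le t\}=\mathbb A\cap p(C\cap[0,t])$ are closed in $\mathbb A$. Thus $\ell$ is one-to-one and lower semi-continuous. In particular, every non-empty compact set of actions has a unique element of least label.

**Proposition 4.3** *If $v_\alpha$ is finite, then some stationary policy is optimal for the discount factor $\alpha$.*

**Proof.** Let $f_0=0$ and $f_{n+1}=T_{\mathbb A}(\alpha f_n)$. By induction and Lemma 4.2, these functions are regular and non-decreasing in $n$, so their limit $f$ is regular. Since $f_{n+1}(x)\le Q(\alpha f_n)(x,a)$ on $Gr(\mathbb A)$, applying (2.1) $N$ times gives

$$
f_N(x)\le\mathbb E_x^\pi\sum_{n<N}\alpha^nc(x_n,a_n)
$$

for every policy $\pi$. Hence $f\le v_\alpha<\infty$.

For each $x$, choose $b_n\in A(x)$ with $Q(\alpha f_n)(x,b_n)=f_{n+1}(x)\le f(x)$. By Lemma 4.1, the compact set $\{a\in A(x)\mid Q(\alpha f)(x,a)\le f(x)\}$ is non-empty. Let $\psi(x)$ be its element of least label. By Lemma 4.2,

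$$
\{x\mid\ell(\psi(x))\le t\}=\{x\mid T_{F_t}(\alpha f)(x)\le f(x)\},
$$

and this set is Borel. So $\psi=p\circ(\ell\circ\psi)$ is a stationary policy. Iterating $Q(\alpha f)(x,\psi(x))\le f(x)$ by (2.1), and using $f\ge0$, gives $v_\alpha^\psi\le f\le v_\alpha$. ■

**Theorem 4.4** *All conclusions of Theorem 3.1 hold under **(B)** together with either **(Wu)** or **(Su)**. The policy $\phi$ can be defined by (4.4) below.*

**Proof.** The policies $\phi_\alpha$ exist by Proposition 4.3. Fix any choice of them and any sequence $\alpha(k)\to1$. Write

$$
u_k=u_{\alpha(k)},\qquad\phi_k=\phi_{\alpha(k)},\qquad\lambda_k=(1-\alpha(k))m_{\alpha(k)},\qquad\lambda=\limsup_k\lambda_k.
$$

By Lemma 2.1, $\lambda$ is finite. The function $v_\alpha$ is the cost of the stationary policy $\phi_\alpha$. It is therefore Borel, and conditioning on the first step gives $v_\alpha(y)=Q(\alpha v_\alpha)(y,\phi_\alpha(y))$. Subtracting $\alpha m_\alpha$ from both sides yields

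$$
Q(\alpha(k)u_k)(y,\phi_k(y))=\lambda_k+u_k(y),\qquad y\in\mathbb X. \tag{4.2}
$$

*Step 1: minorants.* Put

$$
g_n(x)=\Big(\inf_{k\ge n}\alpha(k)\Big)\cdot\sup_{\delta>0}\ \inf\{u_k(y)\mid k\ge n,\ \rho(y,x)<\delta\}.
$$

The first factor increases to 1. The second is the lower semi-continuous envelope of the Borel function $\inf_{k\ge n}u_k$, and it equals that function under **(Su)**. So $g_n$ is regular. By this definition and (4.1),

$$
g_n\uparrow u,\qquad g_n\le\alpha(k)u_k\quad\text{for }k\ge n. \tag{4.3}
$$

In particular, $u$ is regular. By **(B)**, $u(x)\le\liminf_ku_k(x)<\infty$.

*Step 2: the policy.* The sets

$$
U_n(x)=\{(k,y)\mid k\ge n,\ \ \rho(y,x)<1/n,\ \ u_k(y)<u(x)+1/n\}
$$

decrease in $n$, and they are non-empty by (4.1). Define

$$
\tau_n(x)=\inf_{(k,y)\in U_n(x)}\ell(\phi_k(y)),\qquad\phi(x)=p\Big(\lim_{n\to\infty}\tau_n(x)\Big). \tag{4.4}
$$

The limit exists in $C$, because $(\tau_n(x))$ is a non-decreasing sequence in this compact set.

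The set $\{\tau_n<t\}$ is the union of the sets $\{x\mid(k,y)\in U_n(x)\}$ over all pairs $(k,y)$ with $\ell(\phi_k(y))<t$. Under **(Wu)** each of these sets is open, since $u$ is lower semi-continuous. Under **(Su)** the union equals

$$
\bigcup_{k\ge n}\{x\mid\ell(\phi_k(x))<t,\ \ u_k(x)<u(x)+1/n\}.
$$

In both cases $\tau_n$ is Borel, and hence so is $\phi:\mathbb X\to\overline{\mathbb A}$.

*Step 3: the limit.* Fix $x$. Choose $(k_n,y_n)\in U_n(x)$ so that the action $b_n=\phi_{k_n}(y_n)$ satisfies $\tau_n(x)\le\ell(b_n)<\tau_n(x)+1/n$. Then $y_n\to x$, and $b_n=p(\ell(b_n))\to\phi(x)$ in $\overline{\mathbb A}$. By (4.3) and (4.2),

$$
Qg_n(y_n,b_n)\le\lambda_{k_n}+u_{k_n}(y_n)<\lambda_{k_n}+u(x)+1/n .
$$

Lemma 4.1 applies, and the limit point it provides can only be $\phi(x)$. Therefore

$$
\phi(x)\in A(x)\qquad\text{and}\qquad Qu(x,\phi(x))\le\lambda+u(x). \tag{4.5}
$$

Thus $\phi$ is a stationary policy. Since $k_n\ge n$, we may pass to a subsequence along which $k_n$ is strictly increasing. This proves Statement 3.

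*Step 4: the constant.* Iterating (4.5) by (2.1), and using $u\ge0$, gives $\mathbb E_x^\phi\sum_{n<N}c(x_n,a_n)\le N\lambda+u(x)$. So $w^\phi(x)\le\lambda$, and by Lemma 2.1,

$$
\lambda\le\limsup_{\alpha\to1}(1-\alpha)m_\alpha\le\limsup_{\alpha\to1}(1-\alpha)v_\alpha(x)\le w(x)\le w^\phi(x)\le\lambda .
$$

All these quantities are equal, so $\lambda$ is the same for every sequence $\alpha(k)\to1$. A sequence along which $\lambda_k\to w^*$ shows that $\lambda=w^*$. Since $v_\alpha(x)\ge m_\alpha$, both limits in (3.1) exist and equal $w^*$. Together with (4.5), this proves (3.1) and Statement 2.

Finally, assume **(Wu)**. By (3.3), the closed set $\{u\le t\}$ lies in the projection of the compact set $\{c\le w^*+t\}$. Hence $u$ is inf-compact, which completes Statement 1. ■

## 5 Role of the Assumptions

**Remark 5.1** Suppose that $\mathbb A\subseteq\mathbb R$, as in inventory control. One may take $\overline{\mathbb A}=[-\infty,\infty]$, $C=[0,1]$, and $p$ an increasing homeomorphism. The labels then disappear, and under the assumptions of Theorem 4.4 an average cost optimal policy is

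$$
\phi(x)=\lim_{n\to\infty}\ \inf\{\phi_{\alpha(k)}(y)\mid(k,y)\in U_n(x)\}.
$$

**Remark 5.2** Apart from the last paragraph of the proof, **(Wu1)** was used only through two of its consequences. The first is that $c$ is lower semi-continuous. The second is that $(b_n)$ has a limit point in $A(x)$ whenever $y_n\to x$ and the costs $c(y_n,b_n)$ are bounded. With weak continuity, these form Assumption $(\mathbf W^*)$ of [5]. The same proof therefore works under $(\mathbf W^*)$ and **(B)**, with $u$ lower semi-continuous instead of inf-compact.

**Remark 5.3** No proof of the setwise case can avoid **(F3)**, which already arises in models with a single decision. Let $E\subseteq\mathbb X\times\mathbb A$ be Borel with compact sections. Enlarging $\mathbb A$ if necessary, assume that it is compact. Allow all actions, set $c=1-\mathbf 1_E$, and let every action lead to an added absorbing state with zero cost.

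Then **(Su)** and **(LB)** hold. On $\mathbb X$, every $u_\alpha$ equals 0 on the projection of $E$ and 1 elsewhere, and so does $u$. The measurability of $u$ asserted in Theorem 3.1 thus implies **(F3)**.

## 6 Conclusions

Under **(B)** and either **(Wu)** or **(Su)**, every conclusion of the main theorem of Feinberg and Lewis follows from one lemma on monotone limits and an explicit formula for the policy. Once discounted cost optimal policies are available, the passage to average costs uses only their evaluation equation (4.2), Lemma 4.1, and the Abelian inequality. The application to $(s,S)$ policies in [6, Section 6] is not reproved here, and Theorem 4.4 can replace [6, Theorem 4.7] wherever it is used there.
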